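# Exact price of anarchy for reliability-based traffic assignment and network design

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the exact price of anarchy for reliability-based user equilibrium traffic assignment with fixed demands and separable link travel times, when performance is measured by the total system travel time budget. In the model of Szeto and Wang (2015), mean link travel times are polynomials of degree at most $n$ with non-negative coefficients, standard deviations are at most $\varepsilon$ times the free-flow travel times, and the travelers and the system manager have risk aversion factors $\lambda$ and $R$. The price of anarchy of this model is shown to be

$$\max\left\{1+R\varepsilon,\ \frac{1+\lambda\varepsilon}{1-n(n+1)^{-(n+1)/n}(1+\lambda\varepsilon)^{-1/n}}\right\}.$$

This value is strictly below their minimum upper bound unless $R\varepsilon=\lambda\varepsilon=0$, and it is approached on parallel links with independent travel times. It is a special case of an exact characterization that allows any scale-invariant family of continuous non-decreasing delay functions, travelers whose risk aversion factors range over an interval, and flow-dependent standard deviations bounded linearly in the free-flow time and the delay. For polynomials, explicit values are also derived for heterogeneous travelers and for a bounded coefficient of variation. The same worst-case values hold for the associated network design problem.

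**Keywords:** price of anarchy; travel time budget; heterogeneous risk aversion; flow-dependent uncertainty; network design

## 1. Introduction

Travelers who face uncertain travel times add a safety margin to the mean travel time of each route and select a route with the smallest resulting travel time budget (TTB). The outcome is a reliability-based user equilibrium (RUE) (Lo et al., 2006). A risk-averse system manager is instead concerned with the total system travel time (TSTT) and its variability. Adding a safety margin to the mean TSTT gives the total system travel time budget (TSTTB), whose minimizer is the reliability-based system optimum (RSO).

The worst-case ratio of equilibrium cost to optimal cost is known as the price of anarchy (PoA) (Koutsoupias and Papadimitriou, 1999). Its exact value for deterministic traffic assignment was found by Roughgarden and Tardos (2002) and Roughgarden (2003). Three later lines of research bear on the reliability-based case:

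- approximate equilibria and biased link costs;
- risk-averse travelers under a social cost that is additive over travelers; and
- risk aversion of both the travelers and the system manager.

In the first line, Christodoulou et al. (2011) bounded the PoA of approximate equilibria, and Cheng and Jiang (2026) compared approximate with exact equilibria. Meir and Parkes (2014) and Kleer and Schäfer (2016) studied travelers who perceive biased link costs. These results measure performance by the mean TSTT.

In the second line, Nikolova and Stier-Moses (2014) studied the PoA when the social cost is the sum of the individual budgets. Nikolova and Stier-Moses (2015) and Lianeas et al. (2016) compared the mean TSTT at risk-averse and risk-neutral equilibria. Kleer and Schäfer (2017) treated heterogeneous travelers on series-parallel networks. None of these objectives includes the standard deviation of the TSTT, which a manager can reduce by spreading traffic over links whose travel times are not perfectly correlated.

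In the third line, Szeto and Wang (2015) defined the PoA in terms of the TSTTB and bounded it for polynomial travel times, homogeneous travelers, and flow-independent errors. They noted that their derivation loses tightness, and they left open whether the PoA itself increases with the polynomial degree. Wang and Szeto (2020) bounded the PoA of a different problem, which involves tolls and cost recovery. The bound of Szeto and Wang (2015) appears to be the best published one for the quantity studied here.

This paper removes the loss of tightness and relaxes the three modeling restrictions. Its contributions are as follows.

- It finds the exact PoA of the model of Szeto and Wang (2015) (Theorem 3). Their bound multiplies a factor for the manager by a factor for the travelers that grows like $(1+\lambda\varepsilon)^{n+1}$. The exact value is the larger of two terms, each of which grows linearly in the corresponding risk aversion factor.
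- It settles the question about the polynomial degree (Proposition 2).
- It characterizes the exact PoA over all networks for scale-invariant families of delay functions, heterogeneous travelers, and flow-dependent errors that satisfy a linear bound (Theorem 2).
- For polynomials, it evaluates this characterization for heterogeneous travelers (Theorem 3) and for a bounded coefficient of variation (Theorem 4).
- It transfers the exact values to the network design problem (NDP) (Theorem 5).

Several ingredients come from earlier work. The upper bound uses the variational inequality method of Correa et al. (2004) in its two-parameter, or smoothness, form. It gives each user class its own multiplier, as in the primal-dual method of Bilò (2018). The principle that the best smoothness bound can be matched by instances is due to Roughgarden (2015), who proved it for atomic congestion games. Tree-shaped instances in which each group of users displaces the next are known from load balancing (Caragiannis et al., 2011). Finally, the second term of the formula in the abstract is what the refined smoothness bound of Kleer and Schäfer (2016) gives for polynomials, link-additive biases, and a risk-neutral manager. The new elements are an inequality that treats the two non-additive safety margins together (Lemma 2) and a construction showing that the resulting bound cannot be improved (Lemmas 3 and 4).

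Section 2 recalls the known bounds. Section 3 derives and analyzes the exact PoA for traffic assignment. Section 4 treats network design, and Section 5 concludes.

## 2. Review of the known bounds of the price of anarchy

Let $G(N,A)$ be a finite directed network, in which parallel links are allowed. The travelers form finitely many user classes. Each class has an origin, a different destination, a fixed positive demand, and a risk aversion factor. Several classes may share an origin-destination (O-D) pair. Table 1 lists the notation.

**Table 1 Notations**

| Symbol | Meaning |
|---|---|
| $W$ | Set of user classes |
| $P_w$ | Non-empty set of all simple paths of class $w$ |
| $d_w,\ \lambda_w$ | Demand and risk aversion factor of class $w$ |
| $\Lambda=[\underline\lambda,\bar\lambda]$ | Range of the factors $\lambda_w$, with $0\le\underline\lambda\le\bar\lambda<\infty$ |
| $R\ge0$ | Risk aversion factor of the system manager |
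| $\mathbf f=(f_{p,w})$ | Path flows, feasible if $\mathbf f\ge0$ and $\sum_{p\in P_w}f_{p,w}=d_w$ for all $w$ |
| $v_a$ | Flow on link $a$ under $\mathbf f$ |
| $t_a(\cdot),\ t_a^0$ | Mean travel time function and free-flow travel time of link $a$ |
| $C(\mathbf f)$ | Mean TSTT, $\sum_a v_at_a(v_a)$ |
| $\sigma(\cdot)$ | Standard deviation |
| $\beta_n$ | $n(n+1)^{-(n+1)/n}$, for a positive integer $n$ |

Suppose that each $t_a$ is a polynomial of degree at most $n$ with non-negative coefficients. Without uncertainty, the PoA is $(1-\beta_n)^{-1}$ (Roughgarden, 2003).

Szeto and Wang (2015) added to each link a zero-mean, flow-independent error whose standard deviation is at most $\varepsilon t_a^0$. The errors may be correlated, and all travelers have the same factor $\lambda$. Denote this set of instances by $I_{n,\varepsilon}$. Their Theorems 1 and 2 bound its PoA by

$$\rho^{SW}=(1+R\varepsilon)H_n(1+\lambda\varepsilon),\qquad H_n(\alpha)=\begin{cases}(1/\alpha-\beta_n)^{-1}&\text{if }\alpha^n\le n+1,\\ \alpha^{n+1}&\text{otherwise.}\end{cases}\tag{1}$$

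The factor $H_n(\alpha)$ is also the bound of Christodoulou et al. (2011) for flows in which each used path is within a factor $\alpha$ of a shortest path. These results are used below only for comparison.

## 3. Exact price of anarchy for reliability-based traffic assignment

### 3.1. Link travel times and their uncertainty

Fix $\varepsilon,\eta\ge0$ and a family $\mathcal Q$ of continuous non-decreasing *delay functions* $q:[0,\infty)\to[0,\infty)$ with $q(0)=0$. The family is required to contain a non-zero function and to be *scale-invariant*: if $q\in\mathcal Q$, $c\ge0$, and $c'>0$, then $v\mapsto c\,q(c'v)$ belongs to $\mathcal Q$. The main example is $\mathcal Q_n$, the polynomials of degree at most $n$ with non-negative coefficients and no constant term. Two assumptions are made.

**A1.** The mean travel time on link $a$ is $t_a(v)=t_a^0+q_a(v)$, where $t_a^0>0$ and $q_a\in\mathcal Q$.

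**A2.** The actual travel time is $T_a(v)=t_a(v)+\xi_a(v)$. The errors $\xi_a(v)$ are defined on a common probability space, have mean zero, are mean-square continuous in $v$, and satisfy

$$\sigma(\xi_a(v))\le\varepsilon t_a^0+\eta q_a(v).\tag{2}$$

*Remark 1:* The distributions and correlations of the errors are otherwise arbitrary.

*Remark 2:* The set $I_{n,\varepsilon}$ corresponds to $\mathcal Q=\mathcal Q_n$, $\eta=0$, $\Lambda=\{\lambda\}$, and flow-independent errors. Links with constant mean travel time are allowed, as in the examples of Szeto and Wang (2015).

*Remark 3:* A positive $\eta$ allows variability to grow with congestion, as it does under random capacities. When $\eta=\varepsilon$, condition (2) says that each coefficient of variation is at most $\varepsilon$.

### 3.2. Travel time budgets and the price of anarchy

Given $\mathbf f$, let $T_p=\sum_{a\in p}T_a(v_a)$. The TTB of class $w$ on path $p$ is

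$$b_{p,w}(\mathbf f)=E(T_p)+\lambda_w\sigma(T_p).$$

A feasible flow is an RUE if each class uses only paths of minimum TTB. The budgets are continuous in $\mathbf f$, so an RUE exists by the usual variational inequality argument (Smith, 1979). The random TSTT and the TSTTB are

$$\widetilde{TSTT}(\mathbf f)=\sum_a v_aT_a(v_a)=\sum_{w}\sum_{p\in P_w}f_{p,w}T_p,\qquad TSTTB_R(\mathbf f)=C(\mathbf f)+R\,\sigma\big(\widetilde{TSTT}(\mathbf f)\big).$$

An RSO is a feasible flow that minimizes $TSTTB_R$.

**Definition 1.** The PoA of an instance is the largest ratio of the TSTTB at an RUE to the TSTTB at an RSO. For a set $I$ of instances, $\rho_R(I)$ is the supremum of their PoAs. The set of all instances that satisfy A1 and A2 and have every $\lambda_w\in\Lambda$ is denoted by $I(\mathcal Q,\varepsilon,\eta,\Lambda)$.

### 3.3. Properties of the path travel time budgets

**Lemma 1.** If $\mathbf f$ is an RUE and $\mathbf g$ is feasible, then for each class $w$,

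$$\sum_{p\in P_w}f_{p,w}b_{p,w}(\mathbf f)\le\sum_{p\in P_w}g_{p,w}b_{p,w}(\mathbf f).$$

**Proof.** The left side equals $d_w\min_p b_{p,w}(\mathbf f)$, and the right side is at least this value. ∎

For $D\ge0$, define

$$\mu(\lambda,D)=\max\left\{1+D,\ \frac{1+R\varepsilon}{1+\lambda\varepsilon},\ \frac{1+R\eta+D}{1+\lambda\eta}\right\},\tag{3}$$

$$V(D)=\max_{\lambda\in\Lambda}(1+\lambda\varepsilon)\mu(\lambda,D),\qquad U(D)=\max_{\lambda\in\Lambda}(1+\lambda\eta)\mu(\lambda,D).\tag{4}$$

Given $\mathbf f$, write $F_p=\sum_{a\in p}t_a^0$ and $Q_p=\sum_{a\in p}q_a(v_a)$.

**Lemma 2.** For every flow $\mathbf f$, class $w$, path $p\in P_w$, and $D\ge0$,

$$F_p+(1+D)Q_p+R\sigma(T_p)\ \le\ \mu(\lambda_w,D)\,b_{p,w}(\mathbf f)\ \le\ V(D)F_p+U(D)Q_p.\tag{5}$$

**Proof.** Write $\mu=\mu(\lambda_w,D)$. The triangle inequality for standard deviations and (2) give $0\le\sigma(T_p)\le\varepsilon F_p+\eta Q_p$. Hence

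$$b_{p,w}(\mathbf f)\le(1+\lambda_w\varepsilon)F_p+(1+\lambda_w\eta)Q_p,$$

which proves the second inequality.

Both sides of the first inequality are affine in $\sigma(T_p)$, so it suffices to check the two ends of its range. At zero, the inequality reads $F_p+(1+D)Q_p\le\mu(F_p+Q_p)$, which holds because $\mu\ge1+D$. At the other end, it reads

$$(1+R\varepsilon)F_p+(1+R\eta+D)Q_p\le\mu(1+\lambda_w\varepsilon)F_p+\mu(1+\lambda_w\eta)Q_p.$$

This holds by the last two terms of (3). ∎

*Remark:* The first inequality charges the manager's safety margin to the margins that the travelers already accept. Szeto and Wang (2015) bounded the two margins separately, which produces the product in (1).

### 3.4. Derivation of the upper bounds

For $\rho>0$ and $u\ge0$, let

$$\psi_\rho(u)=\sup\{uz-\rho zq(z):\ z\ge0,\ q\in\mathcal Q,\ q(1)=1\}.\tag{6}$$

This function takes values in $[0,\infty]$ and is non-decreasing in $u$. Define

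$$\Omega=\{\rho\ge1:\ V(D)\le\rho\ \text{ and }\ \psi_\rho(U(D))\le D\ \text{ for some }D\in[0,\infty)\}.\tag{7}$$

**Theorem 1.** Let $\rho\in\Omega$. In every instance of $I(\mathcal Q,\varepsilon,\eta,\Lambda)$, every RUE $\mathbf f$ and every feasible $\mathbf g$ satisfy

$$TSTTB_R(\mathbf f)\le\rho\,C(\mathbf g)\le\rho\,TSTTB_R(\mathbf g).$$

**Proof.** Take $D$ as in (7), and let $x_a$ be the link flows of $\mathbf g$. The triangle inequality gives $\sigma(\widetilde{TSTT}(\mathbf f))\le\sum_{w,p}f_{p,w}\sigma(T_p)$. Applying the first inequality of (5), Lemma 1, and the second inequality of (5) in turn yields

$$\begin{aligned}TSTTB_R(\mathbf f)+D\sum_a v_aq_a(v_a)&\le\sum_w\mu(\lambda_w,D)\sum_p f_{p,w}b_{p,w}(\mathbf f)\\&\le\sum_w\mu(\lambda_w,D)\sum_p g_{p,w}b_{p,w}(\mathbf f)\\&\le V(D)\sum_a x_at_a^0+U(D)\sum_a x_aq_a(v_a).\end{aligned}\tag{8}$$

Moreover, each link satisfies

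$$U(D)x_aq_a(v_a)\le\rho x_aq_a(x_a)+Dv_aq_a(v_a).\tag{9}$$

This is trivial if $q_a(v_a)=0$. Otherwise $v_a>0$, and $q(z)=q_a(zv_a)/q_a(v_a)$ belongs to $\mathcal Q$ and has $q(1)=1$. By (6) and (7), $U(D)z-\rho zq(z)\le D$. Setting $z=x_a/v_a$ and multiplying by $v_aq_a(v_a)$ gives (9).

Substituting (9) and $V(D)\le\rho$ into (8) gives $TSTTB_R(\mathbf f)\le\rho C(\mathbf g)$. The remaining inequality holds because $R\ge0$. ∎

### 3.5. Derivation of the matching lower bound

This section shows that every valid bound belongs to $\Omega$. Throughout, $\rho\ge1$ is a finite number that bounds the PoA of every instance of $I(\mathcal Q,\varepsilon,\eta,\Lambda)$ with positive actual travel times.

Let $Z_0,Z_1,\dots$ be independent variables that equal $c_0=1+\varepsilon+\eta$ with probability $1/(1+c_0^2)$ and $-1/c_0$ otherwise. They have mean zero and variance one. If a link satisfies A1 and A2 and its error is a non-negative multiple of some $Z_i$, then its actual travel time is positive. A variable $Z_i$ with $i\ge1$ is called *fresh* if it is used nowhere else in the construction.

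**Definition 2.** A *module* is a network with user classes and two flows $\mathbf f$ and $\mathbf g$ that have the following properties.

1. A1 and A2 hold, except that zero free-flow times are allowed. All risk aversion factors lie in $\Lambda$. The error of each link is a non-negative, possibly flow-dependent, multiple of one $Z_i$.
2. Different classes have different origins and different destinations. No link enters an origin or leaves a destination. One class, called the *root*, has exactly one path.
3. The flow $\mathbf f$ is feasible. Each class uses a single path, whose TTB is strictly smaller than that of its other paths. The TTB of the root is positive.
4. The flow $\mathbf g$ carries none of the demand of the root and all of the demand of the other classes. Its TSTT is deterministic.

Define

$$L(\mathbf f)=C(\mathbf f)+R\,Cov\big(\widetilde{TSTT}(\mathbf f),Z_0\big).$$

This quantity is a sum over links, and $L(\mathbf f)\le TSTTB_R(\mathbf f)$ by the Cauchy-Schwarz inequality. If the root has demand $d$ and TTB $b$ under $\mathbf f$, the *value* of the module is

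$$m=\frac{L(\mathbf f)-\rho C(\mathbf g)}{d\,b}.\tag{10}$$

For $c,c'>0$, replacing each $T_a(v)$ by $cT_a(v/c')$ and multiplying all demands and flows by $c'$ gives a module of the same value. Thus $d$ and $b$ can be scaled to any positive numbers. Let $M(\lambda)$ be the supremum of the values of the modules whose root has factor $\lambda$.

**Lemma 3.** For every $\lambda\in\Lambda$, $(1+\lambda\varepsilon)M(\lambda)\le\rho$.

**Proof.** Take a module of value $m$ with root factor $\lambda$. Let $0<\kappa<1$, and scale the module so that $d=1$ and $b=\kappa(1+\lambda\varepsilon)$. Join the origin of the root to its destination by $J$ new parallel links, each with travel time $1+\varepsilon Z$ for its own fresh $Z$. Only the root can use these links, and their TTB is $1+\lambda\varepsilon>b$. Hence $\mathbf f$ is an RUE in which every unused path is strictly worse.

Extend $\mathbf g$ by dividing the demand of the root equally among the new links. The resulting flow is feasible and has TSTTB $C(\mathbf g)+1+R\varepsilon/\sqrt J$.

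Now add $\delta>0$ to every free-flow time, leaving the errors unchanged. This gives an instance of $I(\mathcal Q,\varepsilon,\eta,\Lambda)$ with positive actual travel times. By strictness, $\mathbf f$ remains an RUE when $\delta$ is small. Applying the bound $\rho$ and letting $\delta\to0$ gives

$$L(\mathbf f)\le TSTTB_R(\mathbf f)\le\rho\big(C(\mathbf g)+1+R\varepsilon/\sqrt J\big).$$

By (10), $\kappa(1+\lambda\varepsilon)m\le\rho(1+R\varepsilon/\sqrt J)$. Letting $J\to\infty$ and $\kappa\to1$ proves the lemma. ∎

**Lemma 4.** Let $u^*=\sup_{\lambda\in\Lambda}(1+\lambda\eta)M(\lambda)$ and $D^*=\psi_\rho(u^*)$. Then $0<u^*<\infty$, $D^*<\infty$, and $M(\lambda)\ge\mu(\lambda,D^*)$ for every $\lambda\in\Lambda$.

**Proof.** See Appendix A.

**Theorem 2.** The PoA is

$$\rho_R\big(I(\mathcal Q,\varepsilon,\eta,\Lambda)\big)=\min\Omega,\tag{11}$$

where the minimum of the empty set is $\infty$. This value is unchanged if actual travel times are required to be positive. It is still unchanged if, in addition,

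- (a) $\eta=0$ and the errors are required to be flow-independent and independent across links; or
- (b) $R\le\underline\lambda$ and the errors are required to be independent across links.

**Proof.** By Theorem 1, every element of $\Omega$ bounds the PoA of the full set. It therefore suffices to show that the PoA of each restricted set, when finite, belongs to $\Omega$.

Let $\rho$ be the PoA of the instances with positive travel times, and suppose that it is finite. Lemmas 3 and 4 give

$$V(D^*)\le\sup_{\lambda\in\Lambda}(1+\lambda\varepsilon)M(\lambda)\le\rho,\qquad U(D^*)\le u^*.$$

The second inequality implies $\psi_\rho(U(D^*))\le\psi_\rho(u^*)=D^*$. Hence $\rho\in\Omega$.

For (a) and (b), let $\rho$ be the PoA of the smaller set, and define $M$ using only the corresponding family of modules described at the end of Appendix A. Lemma 4 holds for that family. The instances built from that family in Lemma 3 lie in the smaller set, so Lemma 3 holds as well. The same argument then gives $\rho\in\Omega$. ∎

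### 3.6. Explicit values for polynomial link travel time functions

**Lemma 5.** If $\mathcal Q=\mathcal Q_n$ and $0\le u\le\rho$, then

$$\psi_\rho(u)=\max_{0\le z\le1}(uz-\rho z^{n+1})=\beta_nu(u/\rho)^{1/n}.\tag{12}$$

Moreover, $u-\psi_\rho(u)$ is increasing on $[0,\rho]$.

**Proof.** Let $q\in\mathcal Q_n$ with $q(1)=1$. For $z\ge1$, $q(z)\ge1$, so the expression in (6) is non-positive. For $z\le1$, $q(z)\ge z^n$, with equality for the monomial of degree $n$. The maximum in (12) is attained at $z=(u/((n+1)\rho))^{1/n}<1$. This value of $z$ is also the derivative of $\psi_\rho(u)$ in $u$, which proves the last claim. ∎

In the remainder of the paper, write

$$\alpha=1+\bar\lambda\varepsilon,\qquad\gamma=1+R\varepsilon,\qquad K=\frac{\gamma}{1+\underline\lambda\varepsilon}.$$

**Theorem 3.** For homogeneous travelers with factor $\lambda$,

$$\rho_R(I_{n,\varepsilon})=\max\left\{1+R\varepsilon,\ \frac{1+\lambda\varepsilon}{1-\beta_n(1+\lambda\varepsilon)^{-1/n}}\right\}.\tag{13}$$

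For heterogeneous travelers,

$$\rho_R\big(I(\mathcal Q_n,\varepsilon,0,\Lambda)\big)=\max\left\{\gamma,\ \frac{\alpha}{1-\beta_n\alpha^{-1/n}},\ \rho_h\right\},\tag{14}$$

where $\rho_h$ is the unique positive root of $\rho=\alpha\big(1+\beta_nK^{(n+1)/n}\rho^{-1/n}\big)$. Both values are unchanged if the errors are required to be flow-independent and independent across links.

**Proof.** When $\eta=0$, (4) gives

$$V(D)=\max\{\alpha(1+D),\gamma\},\qquad U(D)=\max\{1+D,K\}.$$

Thus $\rho\in\Omega$ if and only if $\rho\ge\gamma$ and some $D\in[0,\rho/\alpha-1]$ satisfies

$$\psi_\rho(1+D)\le D\quad\text{and}\quad\psi_\rho(K)\le D.\tag{15}$$

Both arguments of $\psi_\rho$ are at most $\rho$. By Lemma 5, both conditions persist when $D$ is increased within its range. It therefore suffices to test $D=\rho/\alpha-1$, which is automatically non-negative when (15) holds.

By (12), the first condition becomes $(\rho/\alpha)(1-\beta_n\alpha^{-1/n})\ge1$. The second becomes $\rho\ge\alpha(1+\beta_nK^{(n+1)/n}\rho^{-1/n})$. Its right side decreases in $\rho$, so it is equivalent to $\rho\ge\rho_h$. Theorem 2 now gives (14).

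If $\Lambda=\{\lambda\}$, then $K=\gamma/\alpha\le\rho/\alpha=1+D$. The second condition in (15) then follows from the first, and the third term in (14) can be dropped. Theorem 2(a) gives the last statement of the theorem, and hence also (13). ∎

*Remark:* The third term in (14) can be the largest. For $n=1$, it equals $(\alpha+\sqrt{\alpha^2+\alpha K^2})/2$. With $\varepsilon=0.5$, $R=2$, and $\Lambda=[0,2]$, the three terms are $2$, $16/7$, and $1+\sqrt3$. A mixed population can therefore have a larger worst case than every homogeneous population in the same range.

**Theorem 4.** Let $\tau_1=\min\{\beta_n,\ n/((n+1)\alpha)\}$. Let $\tau_0=0$ if $\gamma\le\alpha$, and let $\tau_0=(1-\bar\lambda/R)/\alpha$ otherwise. For polynomial delays and coefficients of variation at most $\varepsilon$,

$$\rho_R\big(I(\mathcal Q_n,\varepsilon,\varepsilon,\Lambda)\big)=\begin{cases}H_n(\alpha)&\text{if }\tau_0\le\tau_1,\\[1mm] \dfrac{\gamma}{1-\tau_0}\left(\dfrac{\beta_n}{\tau_0}\right)^n&\text{if }\tau_1<\tau_0<\beta_n,\\[3mm] \dfrac{\gamma}{1-\beta_n}&\text{if }\tau_0\ge\beta_n.\end{cases}\tag{16}$$

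This value is strictly smaller than $\gamma H_n(\alpha)$ whenever $R\bar\lambda\varepsilon>0$.

**Proof.** See Appendix B.

*Remark 1:* When $R\lambda\varepsilon>0$, the bound (1) is thus not tight even for this larger set of instances.

*Remark 2:* For $R=0$, Theorem 2(b) shows that the PoA is $H_n(\alpha)$ even with independent errors. The bound $\alpha/(1-\beta_n)$ for link-additive risk terms (Meir and Parkes, 2014; Lianeas et al., 2016) therefore does not extend to mean-standard deviation budgets with flow-dependent errors and multiple O-D pairs when $\alpha>1$.

### 3.7. Analyses of the exact price of anarchy

This section returns to $I_{n,\varepsilon}$, so that $\alpha=1+\lambda\varepsilon$. The general lower bound uses many O-D pairs, but for this set much simpler networks suffice.

**Proposition 1.** The value (13) is approached by parallel-link instances with one user class, independent errors, and a unique RUE.

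**Proof.** Take unit demand and parallel links $0,1,\dots,J$. Each link $j\ge1$ has travel time $1+\varepsilon Z_j$ and hence TTB $\alpha$. Let $0<\kappa<1$.

First, give link 0 the travel time $\kappa(1+\varepsilon Z_0)$. The unique RUE uses only link 0. Comparing it with an equal split over the other links shows that the PoA is at least $\kappa\gamma/(1+R\varepsilon/\sqrt J)$. This tends to $\gamma$ as $\kappa\to1$ and $J\to\infty$.

Second, give link 0 the deterministic travel time $\delta+\kappa\alpha v^n$, where $0<\delta<(1-\kappa)\alpha$. Again the unique RUE uses only link 0. Compare it with the flow that leaves $z\in[0,1]$ on link 0 and splits the rest equally. The PoA is at least

$$\frac{\kappa\alpha}{\delta z+\kappa\alpha z^{n+1}+(1-z)(1+R\varepsilon/\sqrt J)},$$

which tends to $\alpha/(1-(z-\alpha z^{n+1}))$. By (12), the best choice of $z$ gives the second term of (13). ∎

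**Proposition 2.** The value (13) has the following properties.

1. It is strictly smaller than $\rho^{SW}$ unless $R\varepsilon=\lambda\varepsilon=0$, in which case both equal $(1-\beta_n)^{-1}$.
2. It is at most $\max\{\gamma,\alpha/(1-\beta_n)\}$, and it does not depend on $R$ for $R\le\lambda$.
3. As a function of $n$, it equals $\gamma$ on a finite, possibly empty, initial range. Thereafter it increases strictly and without bound.

**Proof.** The second term of (13) lies in $(\alpha,\alpha/(1-\beta_n)]$, which proves part 2.

For part 1, note that $\gamma<\gamma H_n(\alpha)$. If $\alpha=1$, the second term equals $H_n(1)$, which is smaller than $\rho^{SW}$ exactly when $\gamma>1$. If $\alpha>1$, it suffices to show that $\alpha/(1-\beta_n)<H_n(\alpha)$. When $\alpha^n\le n+1$, this holds because $H_n(\alpha)=\alpha/(1-\alpha\beta_n)$. Otherwise, $\beta_n<n/(n+1)$ gives $\alpha/(1-\beta_n)<\alpha(n+1)<\alpha^{n+1}$.

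For part 3, (12) gives $\beta_n\alpha^{-1/n}=\max_{0\le z\le1}(z-\alpha z^{n+1})$, with a maximizer in $(0,1)$. This quantity is therefore strictly increasing in $n$, and it tends to one. ∎

**Example 1: Comparison with the earlier bound**

Table 2 evaluates the formulas. Its first row uses the parameters of Example 5 of Szeto and Wang (2015). The last two columns refer to sets of instances larger than $I_{n,\varepsilon}$.

**Table 2 The earlier bound and the exact values**

| $n$ | $\varepsilon$ | $\lambda$ | $R$ | Bound (1) | Exact (13) | Exact (14), $\Lambda=[0,\lambda]$ | Exact (16), $\bar\lambda=\lambda$ |
|---|---|---|---|---|---|---|---|
| 1 | 0.07 | 1 | 2 | 1.665 | 1.396 | 1.396 | 1.520 |
| 1 | 0.5 | 2 | 2 | 8 | 2.286 | 2.732 | 4 |
| 4 | 0.3 | 1.65 | 1.65 | 11.165 | 2.896 | 2.896 | 7.468 |
| 4 | 0.5 | 2 | 2 | 64 | 3.636 | 3.820 | 32 |

## 4. Exact price of anarchy for the reliability-based network design problem

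A design instance has a non-empty set $Y$ of feasible designs, such as the capacity expansions that meet a construction budget. Each $\mathbf y\in Y$ defines an assignment instance in a given set $I$. The designs do not change the demands, the network, or the free-flow times.

**Definition 3.** The PoA of a design instance is

$$\frac{\inf_{\mathbf y\in Y}\ \max\{TSTTB_R(\mathbf f,\mathbf y):\mathbf f\text{ is an RUE under }\mathbf y\}}{\inf_{\mathbf y\in Y}\ \min\{TSTTB_R(\mathbf g,\mathbf y):\mathbf g\text{ is feasible}\}}.\tag{17}$$

**Theorem 5.** The supremum of (17) over all design instances equals $\rho_R(I)$. It is therefore given by (11), (13), (14), or (16) for the respective sets. For $I=I_{n,\varepsilon}$, it equals (13) also when the numerator uses the best RUE, as in the formulation of Szeto and Wang (2015).

**Proof.** The upper bound follows the argument of Szeto and Wang (2015). For each $\mathbf y$, the maximum in the numerator is at most $\rho_R(I)$ times the minimum in the denominator, and taking infima preserves this inequality. For the lower bound, consider instances in which no expansion is allowed. Then $Y$ is a single point, and (17) is the PoA of an arbitrary instance of $I$. The last statement holds because the instances in Proposition 1 have a unique RUE. ∎

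## 5. Conclusion

The PoA of RUE traffic assignment, measured by the TSTTB, has been determined exactly under assumptions A1 and A2. In the model of Szeto and Wang (2015), it is the larger of two terms. One arises because travelers have no incentive to diversify the risk of the system. The other arises because they overuse reliable but congestible links. These two losses do not compound for homogeneous travelers, whereas heterogeneous risk aversion introduces a third term that can exceed both. The same worst-case values apply to network design.

The results are suprema over all networks and all errors that satisfy (2). Apart from Proposition 1, the lower bounds use many O-D pairs, and for $\eta>0$ they use standard deviations that are not proportional to the delays. The upper bounds remain valid for a single O-D pair and for specific models of random capacity. Whether they are tight for heterogeneous travelers or flow-dependent errors in those narrower settings is not settled here.

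## Appendix A: The proof of Lemma 4

**Basic modules.** Take one link and one class with unit demand and factor $\lambda$, and let $\mathbf g=0$. If the travel time is the constant 1, the value is 1. If it is $1+\varepsilon Z_0$, the value is $(1+R\varepsilon)/(1+\lambda\varepsilon)$. Hence

$$M(\lambda)\ge\max\left\{1,\ \frac{1+R\varepsilon}{1+\lambda\varepsilon}\right\}.\tag{18}$$

Together with Lemma 3, this gives $1\le u^*\le(1+\bar\lambda\eta)\rho$.

**The corridor step.** Take a module of value $m$ whose root has factor $\lambda'$, and put $u=(1+\lambda'\eta)m$. Choose $\lambda\in\Lambda$, a function $q\in\mathcal Q$ with $q(1)=1$, a positive number $z\ne1$, a number $\kappa\in(0,1)$, and a positive integer $J$. Let

$$\chi(v)=\min\left\{1,\ \max\left\{0,\frac{v-z}{1-z}\right\}\right\}.$$

This function is continuous, takes values in $[0,1]$, and satisfies $\chi(1)=1$ and $\chi(z)=0$. A *connector* is a link with zero travel time and no error. A new module is built as follows.

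1. Form a corridor of links $e_j=(k_{j-1},k_j)$, $j=1,\dots,J$. Link $e_j$ has travel time $q(v)(1+\eta\chi(v)X_j)$, where $X_j$ is one of the variables $Z_i$ and is specified below. This satisfies (2).
2. Add a new root with unit demand, factor $\lambda$, origin $r$, and destination $s$. Add the connectors $(r,k_0)$ and $(k_J,s)$.
3. Add $J$ disjoint copies of the given module. Each copy keeps $Z_0$ and replaces its other variables by fresh ones. Scale each copy so that its root has demand $z$ and TTB $\kappa(1+\lambda'\eta)$.
4. Let $r_j$ and $s_j$ be the origin and destination of the root of copy $j$. Add the connectors $(r_j,k_{j-1})$ and $(k_j,s_j)$.

A path can leave copy $j$ only from $r_j$, which no link enters. It can enter copy $j$ only at $s_j$, which no link leaves. Consequently, the new root has exactly one path, and the old root of copy $j$ gains exactly one path, namely $r_j,k_{j-1},k_j,s_j$. No other class gains a path. Properties 1 and 2 of Definition 2 hold.

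Let $\mathbf f$ send the new root along the corridor and agree with the old $\mathbf f$ in each copy. Every $e_j$ carries unit flow. The new path of an old root has TTB $1+\lambda'\eta$, which exceeds its current TTB $\kappa(1+\lambda'\eta)$. The TTB of the new root is $J+\lambda\eta\,\sigma(\sum_jX_j)>0$. Thus property 3 holds.

Let $\mathbf g$ agree with the old $\mathbf g$ in each copy and send each old root along its new path. Every $e_j$ then carries flow $z$ and has zero error. Thus property 4 holds.

By (10), each copy contributes $\kappa uz$ to $L(\mathbf f)-\rho C(\mathbf g)$. Link $e_j$ contributes $1+R\eta\,Cov(X_j,Z_0)-\rho zq(z)$, and the connectors contribute nothing. Put $\Delta=\kappa uz-\rho zq(z)$. If all $X_j$ are fresh, the new module has value

$$\frac{1+\Delta}{1+\lambda\eta/\sqrt J}.\tag{19}$$

If instead $J=1$ and $X_1=Z_0$, it has value

$$\frac{1+R\eta+\Delta}{1+\lambda\eta}.\tag{20}$$

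**Passing to the supremum.** Both (19) and (20) are at most $M(\lambda)$. Fix $q$ and $z$. Let $J\to\infty$ in (19), let $\kappa\to1$, and choose the given modules so that $u\to u^*$. Then take the supremum over $q$ and $z$. By continuity, excluding $z=0$ and $z=1$ does not change the supremum in (6). Therefore

$$M(\lambda)\ge\max\left\{1+D^*,\ \frac{1+R\eta+D^*}{1+\lambda\eta}\right\}.$$

Since $M(\lambda)$ is finite by Lemma 3, so is $D^*$. Combining this inequality with (18) proves the lemma. ∎

**The restricted families used in Theorem 2.**

(a) Suppose that $\eta=0$. Use the modules generated from the basic modules by scaling and by corridor steps with $J=1$. Corridor links have no errors, and both (19) and (20) equal $1+\Delta$, so the proof above applies. Each module has at most one link with an error, and that error is flow-independent.

(b) Suppose that $R\le\underline\lambda$. Then $\mu(\lambda,D)=1+D$ on $\Lambda$, so only the deterministic basic module and (19) are needed. Use the modules generated from that basic module by scaling and by corridor steps with fresh $X_j$. In these modules, no two links share a variable.

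In both cases, the links added in Lemma 3 have fresh, flow-independent errors. The resulting instances therefore have the required properties.

## Appendix B: The proof of Theorem 4

When $\eta=\varepsilon$, (4) gives $U(D)=V(D)=\max\{\alpha(1+D),\gamma+D\}$. By Lemma 5, $\rho\in\Omega$ if and only if there are $D>0$ and $u\ge V(D)$ with

$$\rho\ge u\max\{1,(\beta_nu/D)^n\}.$$

Put $\tau=D/u$. The condition $u\ge V(D)$ is equivalent to $\tau<1/\alpha$ and $u\ge\max\{\alpha/(1-\alpha\tau),\gamma/(1-\tau)\}$. By Theorem 2, the PoA is

$$\min_{0<\tau<1/\alpha}\ \max\{1,(\beta_n/\tau)^n\}\cdot\max\left\{\frac{\alpha}{1-\alpha\tau},\frac{\gamma}{1-\tau}\right\}.$$

The objective is increasing for $\tau\ge\beta_n$, so the range can be restricted further by $\tau\le\beta_n$. On this range, the objective is $\max\{h_1,h_2\}$, where

$$h_1(\tau)=\frac{\alpha\beta_n^n}{\tau^n(1-\alpha\tau)},\qquad h_2(\tau)=\frac{\gamma\beta_n^n}{\tau^n(1-\tau)}.$$

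Three facts determine the minimum.

- The function $h_1$ decreases up to $n/((n+1)\alpha)$ and increases afterwards. Its minimum on the range is $h_1(\tau_1)=H_n(\alpha)$.
- The function $h_2$ decreases on the range, because $\beta_n<n/(n+1)$.
- The inequality $h_1(\tau)\ge h_2(\tau)$ is equivalent to $\alpha\tau(\gamma-1)\ge\gamma-\alpha$, that is, to $\tau\ge\tau_0$.

Note also that $\min\{\tau_0,\beta_n\}<1/\alpha$. Indeed, $\tau_0<1/\alpha$ if $\alpha>1$, and $\beta_n<1/\alpha$ if $\alpha=1$.

If $\tau_0\le\tau_1$, the objective equals $h_1$ at the minimizer of $h_1$, so its minimum is $H_n(\alpha)$. If $\tau_1<\tau_0<\beta_n$, the objective decreases up to $\tau_0$ and increases afterwards, so its minimum is $h_2(\tau_0)$. If $\tau_0\ge\beta_n$, the objective equals $h_2$ throughout, so its minimum is $h_2(\beta_n)$. This proves (16).

Finally, if $R\bar\lambda\varepsilon>0$, then $\alpha>1$ and $\gamma>1$. Hence both $h_1(\tau_1)$ and $h_2(\tau_1)$ are strictly smaller than $\gamma h_1(\tau_1)=\gamma H_n(\alpha)$. ∎

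## References

Bilò, V., 2018. A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. Theory of Computing Systems 62(5), 1288-1317.

Caragiannis, I., Flammini, M., Kaklamanis, C., Kanellopoulos, P., Moscardelli, L., 2011. Tight bounds for selfish and greedy load balancing. Algorithmica 61(3), 606-637.

Cheng, Y., Jiang, T., 2026. How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234.

Christodoulou, G., Koutsoupias, E., Spirakis, P.G., 2011. On the performance of approximate equilibria in congestion games. Algorithmica 61(1), 116-140.

Correa, J.R., Schulz, A.S., Stier-Moses, N.E., 2004. Selfish routing in capacitated networks. Mathematics of Operations Research 29(4), 961-976.

Kleer, P., Schäfer, G., 2016. The impact of worst-case deviations in non-atomic network routing games. arXiv:1605.01510.

Kleer, P., Schäfer, G., 2017. Path deviations outperform approximate stability in heterogeneous congestion games. arXiv:1707.01278.

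Koutsoupias, E., Papadimitriou, C., 1999. Worst-case equilibria. In: Proceedings of STACS 1999, Lecture Notes in Computer Science 1563, 404-413.

Lianeas, T., Nikolova, E., Stier-Moses, N.E., 2016. Asymptotically tight bounds for inefficiency in risk-averse selfish routing. In: Proceedings of IJCAI 2016, 338-344.

Lo, H.K., Luo, X.W., Siu, B.W.Y., 2006. Degradable transport network: travel time budget of travelers with heterogeneous risk aversion. Transportation Research Part B 40(9), 792-806.

Meir, R., Parkes, D.C., 2014. Playing the wrong game: bounding externalities in diverse populations of agents. arXiv:1411.1751.

Nikolova, E., Stier-Moses, N.E., 2014. A mean-risk model for the traffic assignment problem with stochastic travel times. Operations Research 62(2), 366-382.

Nikolova, E., Stier-Moses, N.E., 2015. The burden of risk aversion in mean-risk selfish routing. In: Proceedings of the 16th ACM Conference on Economics and Computation, 489-506.

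Roughgarden, T., 2003. The price of anarchy is independent of the network topology. Journal of Computer and System Sciences 67(2), 341-364.

Roughgarden, T., 2015. Intrinsic robustness of the price of anarchy. Journal of the ACM 62(5), Article 32.

Roughgarden, T., Tardos, E., 2002. How bad is selfish routing? Journal of the ACM 49(2), 236-259.

Smith, M.J., 1979. The existence, uniqueness and stability of traffic equilibria. Transportation Research Part B 13(4), 295-304.

Szeto, W.Y., Wang, A.B., 2015. Price of anarchy for reliability-based traffic assignment and network design. Transportmetrica A: Transport Science 11(7), 603-635.

Wang, A.B., Szeto, W.Y., 2020. Bounding the inefficiency of the reliability-based continuous network design problem under cost recovery. Networks and Spatial Economics 20(2), 395-422.
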